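# Each Level of Reasoning Takes a Logarithm: Optimal Regret of $K$-Level Learning in Changing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-level policy gradients (KPG), agents respond $K$ times to one another's tentative updates before they commit. The recursion is known to approach mutual consistency, but the value of a finite depth has been unclear. We determine it for $N$ agents with bounded Lipschitz gradients, when the game may change arbitrarily between updates and the gradients at the deployed policies are observed. On Euclidean balls of unrestricted dimension, for fixed $1\le K<N$ and $T\to\infty$, the minimax first-order individual regret during $T$ updates is
$$\Theta\Big(\sqrt{(N-K)\,\ln^{(K)}T}\Big),$$
where $\ln^{(K)}$ is the $K$-fold iterated logarithm. A deterministic algorithm attains this rate with two gradient evaluations per agent per update, whatever $K$ is. The lower bound holds against randomized, centralized and higher-order methods, on i.i.d. common-payoff games. In arbitrarily large bounded-degree networks, the depth needed for constant regret is therefore $\ln^*T\pm O(1)$, compared with $O(\log T)$ for fixed-point iteration. The same dependence on $T$ is optimal for deterministic methods in finite games with at least $K+4$ actions.

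## 1 Introduction

When several agents take a policy gradient step at once, each responds to policies that the others are about to abandon. Reddi et al. [1] address this with the recursion
$$\theta_i^{(k)}=\theta_i+\eta\,\nabla_{\theta_i}J_i\big(\theta_i,\theta_{-i}^{(k-1)}\big),\qquad k=1,\dots,K. \tag{1}$$
For small $\eta$, it converges as $K\to\infty$ to an update in which every agent anticipates the others correctly. Their experiments find that two levels give most of the improvement and that further levels add a little. They name the cost, which is linear in $K$, as the main limitation. This raises a basic question: *how much can $K$ levels of reasoning achieve, if they are used as well as possible?*

The implementations in [1] suggest how to pose it. The batch and the critic are frozen during the recursion and replaced afterwards. The agents thus face a new game at each update, and may examine it $K$ times before acting. There need be no fixed equilibrium to approach, so we measure the largest regret of any agent. Without reasoning, the optimal regret has the classical order $\sqrt T$. With exact mutual consistency it is bounded [7, 8].

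We determine the rates in between, for bounded Lipschitz gradients on Euclidean balls of unrestricted dimension.

| Depth, with $K<N$ | Worst-case regret of (1) at any constant rate $\eta$ | Optimal regret |
|---|---|---|
| $1$ | $\Omega(T^{1/2})$ | $\Theta(\sqrt{\ln T})$ |
| $2$ | $\Omega(T^{1/3})$ | $\Theta(\sqrt{\ln\ln T})$ |
| $K$ | $\Omega(T^{1/(K+1)})$ | $\Theta\big(\sqrt{\ln^{(K)}T}\big)$ |

Shallow reasoning already removes all polynomial growth, yet each further level improves the order of growth, up to level $N$. Our bounds also match in the number of agents, the Lipschitz constant and the radius. On a network, regret is bounded exactly when $K$ is at least the number of agents on the longest chain of influence.

Both bounds come from one observation. An agent that sees its gradient in advance must move in response to keep its regret small. In the worst case, the total squared movement it needs is *logarithmic* in the total squared size of its gradients. That movement is the disturbance which the next agent must anticipate. Each level passes the disturbance through one more logarithm.

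## 2 Related works

**$K$-level reasoning in learning.** Recursion (1) was studied for minimax games by Liu and Pavel [2] and for general-sum games in [1]. Their results concern the convergence of the recursion and of the iterates in a fixed game. LOLA and COLA [4, 5] also differentiate through the other agents' updates. Our algorithm places different agents at different levels, as in cognitive hierarchy models [3] and sequential update schemes [6]. What is new is the rule that assigns the levels.

**Regret under anticipation.** The closest work is on clairvoyant learning. Piliouras et al. [7] obtain bounded regret from mutually consistent updates. Farina et al. [8] identify their method with Nemirovski's conceptual prox method [9] and extend it to concave games, using $O(\log t)$ fixed-point steps at update $t$. That argument treats each update separately, so it also applies to changing games. We reduce the depth to $\ln^*T+O(1)$ and prove a matching lower bound.

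In a *fixed* finite game, past gradients can replace reasoning. Work on optimism [10–13] has recently reached constant individual regret [14–17]. Those guarantees rely on the game staying the same. Results for time-varying and contextual games depend on the variation of the games or on the structure of the contexts [18–21]. Our bounds depend on neither.

**Techniques.** The one-step inequality in our upper bound is the standard one for optimistic regularized learning [10, 11]. Slowing down an agent that is ahead of its comparators is the idea of Cautious Optimism [13, 17]. That advance information about a gradient can remove $\sqrt T$ regret is known from learning with hints [22]. Our lower bounds use orthogonal gradients as in [23] and hidden chains as in [24, 25]. The new step is a two-sided logarithmic bound on anticipatory movement, applied repeatedly across agents.

## 3 Preliminaries

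Agent $i\in\{1,\dots,N\}$ chooses $\theta_i$ in a compact convex set $\Theta_i$. A *profile* is a point of $\prod_i\Theta_i$. At update $t$ the agent has objective $J_{i,t}$, with gradient $g_{i,t}(\theta)=\nabla_{\theta_i}J_{i,t}(\theta)$.

**Depth-$K$ methods.** At each update, a depth-$K$ method queries $K$ profiles in succession and sees all current gradients at each. It then deploys a profile $\theta_t$ and sees the gradients there. It may be centralized and may use randomness, unlimited memory and unlimited computation. Its regret is
$$\mathrm{Reg}_i(t)=\max_{x\in\Theta_i}\sum_{\tau\le t}\langle g_{i,\tau}(\theta_\tau),\,x-\theta_{i,\tau}\rangle,\qquad \mathcal R_T=\max_i\max_{0\le t\le T}\mathrm{Reg}_i(t).$$
The *payoff regret* replaces each summand by $J_{i,\tau}(x,\theta_{-i,\tau})-J_{i,\tau}(\theta_\tau)$. It is at most $\mathrm{Reg}_i(t)$ when the objectives are concave in the agent's own strategy, with equality in finite games.

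**Influence graph.** A directed graph $\mathcal G$ records who affects whom: $g_{i,t}$ depends only on the agents in $\mathcal N_i=\{i\}\cup\{j:j\to i\}$. Let $\Delta=\max_i|\mathcal N_i|$, and let $P$ be the largest number of vertices on a simple directed path. The complete graph imposes no restriction and has $\Delta=P=N$.

**Geometry.** Each agent has a continuous regularizer $h_i:\Theta_i\to[0,\Omega]$ that is 1-strongly convex for a norm $\|\cdot\|$. Put
$$\Gamma_i(y)=\arg\max_{x\in\Theta_i}\{\langle y,x\rangle-h_i(x)\}.$$
We measure movement in a metric $D$ satisfying
$$\langle y,x\rangle-h_i(x)\le\langle y,z\rangle-h_i(z)-\tfrac12D(x,z)^2\qquad\text{for all }x\in\Theta_i,\ z=\Gamma_i(y). \tag{2}$$
The norm distance always qualifies. Taking $y=0$ shows that $\Theta_i$ has squared diameter at most $8\Omega$, both in $D$ and in norm. On a Euclidean ball of radius $\rho$ we use $h_i=\frac12\|\cdot\|_2^2$, the Euclidean distance, and $\Omega=\rho^2/2$.

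For a function $f$, we write $f^{(k)}$ for its $k$-fold iterate. The least $k$ with $\ln^{(k)}v\le1$ is $\ln^*v$. We set
$$\phi(v)=1+\ln v,$$
which is increasing and satisfies $1\le\phi(v)\le v$ for $v\ge1$.

## 4 Stratified $K$-level policy gradients

In (1), every agent revises its update at every level. In our algorithm each agent moves once, at a level chosen from the history.

Agent $i$ keeps its gradient sum $y_i$ and an inverse learning rate $s_i$, initially $s_\circ=9L\sqrt\Delta$. Here $L$ is the Lipschitz constant of Assumption 4.1 below. Its *scale* is $v_i=(s_i/s_\circ)^2$. The analysis shows that the agent has made total squared movement $O(\phi(v_i))$, and that it can absorb unanticipated squared movement of order $v_i$.

Accordingly, we say that $j$ **dominates** $i$ if $j\to i$ and $\phi(v_j)>v_i$. Agent $i$ waits only for the agents that dominate it. Domination implies $v_j>v_i$, so it has no cycles.

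> **Algorithm 1: Stratified KPG**
>
> Set $y_i=0$ and $s_i=s_\circ$ for all $i$. At each update $t$:
>
> 1. **Anchor.** Set $z_i=\Gamma_i(y_i/s_i)$ and $\theta^{(0)}=z$.
> 2. **Assign levels.** Set $\lambda_i=1+\max\{\lambda_j: j\text{ dominates }i\}$, with $\max\emptyset=0$. Set $\ell_i=\min\{\lambda_i,K\}$.
> 3. **Reason.** For $k=1,\dots,K$, each agent with $\ell_i=k$ computes
> $$\hat g_i=g_{i,t}(\theta^{(k-1)}),\qquad\theta_i^{(k)}=\Gamma_i\big((y_i+\hat g_i)/s_i\big).$$
> Every other agent keeps $\theta_i^{(k)}=\theta_i^{(k-1)}$.
> 4. **Deploy** $\theta_t=\theta^{(K)}$ and observe $g_i=g_{i,t}(\theta_t)$.
> 5. **Update.** With movement $b_i=D(\theta_{i,t},z_i)$ and error $e_i=\|g_i-\hat g_i\|_*$, set
> $$y_i\leftarrow y_i+g_i,\qquad s_i\leftarrow s_i+\frac{s_ib_i^2}{4\Omega}+\frac{e_i^2}{2\Omega s_i}.$$

As in (1), an agent evaluates its gradient at its own anchor and the others' tentative policies. The algorithm does not use $T$.

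### 4.1 Theoretical analysis

All proofs are in the appendices.

**Assumption 4.1.** *For all $i,t$ and all profiles $\theta,\theta'$,*
$$\|g_{i,t}(\theta)\|_*\le G,\qquad\|g_{i,t}(\theta)-g_{i,t}(\theta')\|_*^2\le L^2\sum_{j\in\mathcal N_i}D(\theta_j,\theta_j')^2.$$

Compared with [1], we also ask for Lipschitz continuity in the agent's own parameters. We assume no relation between different updates.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $K\ge1$. Put $\bar v=4T^2\big(1+G/(L\sqrt\Omega)\big)^2$. For every sequence of games and every $T$, Algorithm 1 satisfies*
$$\mathcal R_T\le9L\Omega\big(2\sqrt\Delta+\sqrt\Lambda\big),$$
*where $\Lambda=0$ if $K\ge P$, and otherwise*
$$\Lambda=\min\Big\{\Delta\,\phi^{(K)}(\bar v),\ \ (N-K+1)\,\phi^{(K)}(\bar v)+(K-1)\,\phi^{(K+1)}(\bar v)\Big\}.$$

The next theorem shows that no use of $K$ levels does better. Shared rewards, parallel queries and higher derivatives do not make up for missing depth.

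**Theorem 4.3.** *There are universal constants $c,C>0$ with the following property. Let $1\le K<N$, $m=N-K$, $M\ge1$ and $T\ge\exp^{(K)}(C\ln(2m))$. Let every $\Theta_i$ be the Euclidean ball of radius $\rho$ in dimension $d\ge CN^2T^2\ln(NMT)$.*

*There is a distribution over smooth common-payoff games satisfying Assumption 4.1 on the complete graph with $G=L\rho\sqrt m$ such that, when the games are drawn from it independently, every randomized depth-$K$ method has*
$$\mathcal R_T\ge cL\rho^2\sqrt{(N-K)\ln^{(K)}T}$$
*with probability at least $0.9$.*

*The bound also holds for payoff regret. It remains true if each level queries $M$ profiles and receives the values and all derivatives of the objectives there. For $N=K+1$, it also holds for general-sum games whose influence graph is a single directed path.*

To combine the two results, fix $L$, $\rho$ and $G\ge L\rho$. Define the minimax regret on balls of radius $\rho$ by
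$$\mathcal R_T^*(\mathcal G,K)=\sup_d\ \inf_{\text{depth-}K\text{ methods}}\ \sup_{\text{game sequences}}\ \mathbb E\,\mathcal R_T,$$
where the sequences satisfy Assumption 4.1.

**Theorem 4.4.** *Let $K\ge1$. The following hold with universal constants $c,C>0$.*

*(a) If $\mathcal G$ is complete, $K<N$ and $G\ge L\rho\sqrt{N-K}$, then for all sufficiently large $T$,*
$$c\ \le\ \frac{\mathcal R_T^*(\mathcal G,K)}{L\rho^2\sqrt{(N-K)\ln^{(K)}T}}\ \le\ C.$$

*(b) For every fixed graph, $\mathcal R^*_T(\mathcal G,K)$ has order $\sqrt{\ln^{(K)}T}$ if $K<P$, and is bounded in $T$ if $K\ge P$.*

*(c) On every graph, $K\ge\ln^*\bar v$ implies $\mathcal R_T^*\le18L\rho^2\sqrt\Delta$. Conversely, if $K<P$ and $\mathcal R_T^*\le rL\rho^2$, then $K\ge\ln^*T-\ln^*(C(1+r^2))$.*

For large $T$ we have $\ln^*\bar v\le\ln^*T+1$. In bounded-degree networks of arbitrary size, part (c) therefore fixes the depth needed for constant regret up to an additive constant.

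### 4.2 Illustrative example

Consider a relay of $K+1$ agents on $[-1,1]$, with $J_1=\theta_1$ and $J_j=\theta_{j-1}\theta_j$ for $j\ge2$. Started at the origin with $\eta\le1$, recursion (1) moves agent $j$ by $\eta^j$ at level $j$. The last agent misses a gradient of size $\eta^K$. A smaller $\eta$ reduces this error but slows learning, and the compromise is polynomial.

**Proposition 4.5.** *Run (1) from the origin, with projection onto $[-1,1]$, deploying $\theta^{(K)}$ at each update. For every $T$ and every constant rate $\eta>0$, some sequence of $(K+1)$-agent games with $G=L=1$ gives*
$$\mathcal R_T\ge\tfrac12\big\lfloor\tfrac12T^{1/(K+1)}\big\rfloor.$$

The relay also gives the intuition for the optimal rate. Suppose each agent's gradient points in a new direction at each update. Agent 1's best comparator earns about $\sqrt t$ by time $t$. To keep up, the agent moves by about $1/\sqrt t$, for a total squared movement of about $\ln T$. Agent 2's comparator then earns about $\sqrt{\ln t}$, and keeping up costs squared movement about $\ln\ln T$. Agent $K$ moves by about $\ln^{(K)}T$ in this sense. Agent $K+1$ has no level left in which to respond, and its regret is the square root of that quantity.

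### 4.3 Algorithmic implementation

**Euclidean parameters.** Here $\Gamma_i$ is the projection onto $\Theta_i$. Each agent computes two projections and two gradients per update, for any $K$. Only the number of sequential stages grows with the depth. Step 2 requires neighbors to exchange their scales and levels.

**Finite games.** Suppose each agent has $A\ge2$ actions and payoffs lie in $[0,1]$. Let $g_{i,t}$ be the vector of expected payoffs of agent $i$'s actions. With the entropy regularizer, step 3 is the natural policy gradient step
$$\theta_i(a)\propto z_i(a)\exp\big(\hat g_i(a)/s_i\big).$$
For deterministic methods, the hierarchy already appears in small games.

**Theorem 4.6.** *For every sequence of such games and every $K\ge1$, Algorithm 1 has*
$$\mathcal R_T\le27\ln A\,\sqrt{N\,\phi^{(K)}(20T^2)}.$$
*Conversely, fix $1\le K<N$ and $A\ge K+4$. For all sufficiently large $T$, every deterministic depth-$K$ method has*
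$$\mathcal R_T\ge\frac{c}{KA^2}\sqrt{\ln^{(K)}T}$$
*on some sequence of common-payoff games with pairwise interactions. Here $c>0$ is universal.*

In a tabular Markov game, the algorithm can be run at each state on the game defined by the current centralized critics. The upper bound then controls the regret at that state for any sequence of critics with values in $[0,1]$.

## 5 Conclusion and discussion

In changing smooth games, each level of reasoning applies one more logarithm to the horizon in the optimal regret, until the depth covers the longest chain of influence. A very large first gain followed by small further gains agrees qualitatively with the ablations in [1], although those use a different algorithm and performance measure.

**Limitations.** Our guarantees concern regret and do not imply convergence to a Nash equilibrium. For nonconcave objectives the upper bound controls first-order regret only, and with learned critics it refers to the critics' values. The lower bounds take effect at extremely large horizons, so the practical content lies in the upper bound at small $K$. The bound against randomized methods needs high dimension. We do not know the optimal rate for randomized methods in fixed dimension, or under a budget on the average depth.

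## A Proofs

### A.1 Proof of Theorem 4.2

Write $s_{i,t}$ and $v_{i,t}$ for the values at the start of update $t$. Both are nondecreasing in $t$. We first study one agent and drop its index. Nothing in the following lemma depends on how the levels are assigned.

**Lemma A.1.** *Let $E_t=\sum_{\tau\le t}e_\tau^2$. For $1\le t\le T$:*

*(a) $\mathrm{Reg}(t)\le\Omega(2s_\circ-s_{t+1})+3\sqrt{\Omega E_t}$.*

*(b) $\sum_{\tau\le t}b_\tau^2\le8\Omega\,\phi(v_t)$.*

*(c) $v_t\le\bar v$.*

*Proof.* (a) Let $y_t=\sum_{\tau\le t}g_\tau$ and $\Phi_s(y)=\max_x\{\langle y,x\rangle-sh(x)\}$. The deployed strategy $\theta_t$ attains $\Phi_{s_t}(y_{t-1}+\hat g_t)$. By strong convexity, for every $x$,
$$\langle y_t,x\rangle-s_th(x)\le\langle y_t,\theta_t\rangle-s_th(\theta_t)+\langle g_t-\hat g_t,x-\theta_t\rangle-\frac{s_t}2\|x-\theta_t\|^2.$$
The last two terms sum to at most $e_t^2/(2s_t)$. Maximize over $x$, and apply (2) at $y_{t-1}/s_t$ to the point $\theta_t$. This gives
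$$\Phi_{s_t}(y_t)\le\Phi_{s_t}(y_{t-1})+\langle g_t,\theta_t\rangle+\frac{e_t^2}{2s_t}-\frac{s_tb_t^2}2. \tag{3}$$

Since $0\le h\le\Omega$, the function $\Phi_s$ is nonincreasing in $s$, and
$$\Phi_s(0)\le0,\qquad\Phi_s(y)\ge\max_x\langle y,x\rangle-s\Omega.$$
Put
$$\alpha_t=\frac{s_tb_t^2}{4\Omega},\qquad\beta_t=\frac{e_t^2}{2\Omega s_t},\qquad B_t=\sum_{\tau\le t}\beta_\tau.$$
Step 5 gives $s_{t+1}=s_\circ+\sum_{\tau\le t}\alpha_\tau+B_t$. Summing (3),
$$\mathrm{Reg}(t)\le\Omega\Big(s_{t+1}+B_t-2\sum_{\tau\le t}\alpha_\tau\Big)=\Omega\,(2s_\circ-s_{t+1}+3B_t). \tag{4}$$

Assumption 4.1 and the diameter bound give $e_t^2\le8\Omega L^2\Delta$, so $\beta_t\le4s_\circ/81$. Also $s_t\ge s_\circ+B_{t-1}$. Hence
$$B_t^2-B_{t-1}^2=\beta_t(2B_{t-1}+\beta_t)\le2\beta_ts_t=e_t^2/\Omega.$$
Thus $B_t\le\sqrt{E_t/\Omega}$, and (a) follows from (4).

(b) We have $b_\tau^2/(4\Omega)\in[0,2]$, and $\ln(1+w)\ge w/2$ on $[0,2]$. Step 5 therefore gives
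$$\ln(s_{\tau+1}/s_\tau)\ge b_\tau^2/(8\Omega).$$
So $\sum_{\tau<t}b_\tau^2\le4\Omega\ln v_t$. Adding $b_t^2\le8\Omega$ proves (b).

(c) We have $\mathrm{Reg}(t-1)\ge-(t-1)G\sqrt{8\Omega}$ and $3B_{t-1}\le(t-1)s_\circ$. By (4),
$$\frac{s_t}{s_\circ}\le2+(t-1)\Big(1+\frac G{L\sqrt\Omega}\Big)\le\sqrt{\bar v}.\qquad\square$$

Now fix an agent $i$ and a time $t\le T$. At any update, the profile at which $i$ computes $\hat g_i$ differs from the deployed profile only at agents $j$ with $\ell_j\ge\ell_i$. Those agents are still at their anchors. Hence
$$E_{i,t}\le L^2\sum_{j\in\mathcal N_i}\ \sum_{\tau\le t:\ \ell_{j,\tau}\ge\ell_{i,\tau}}b_{j,\tau}^2. \tag{5}$$
We split the terms into two kinds.

**Terms in which $j$ does not dominate $i$.** Here $\phi(v_{j,\tau})\le v_{i,\tau}$, also when $j=i$. For each $j$, apply Lemma A.1(b) at the last such $\tau$. These terms sum to at most $8\Omega v_{i,t+1}$ for each $j$, and to at most $8\Omega\Delta v_{i,t+1}$ in total.

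**Terms in which $j$ dominates $i$.** Here $\lambda_i\ge\lambda_j+1$, so $\ell_j\ge\ell_i$ forces $\lambda_j\ge K$ and $\lambda_i\ge K+1$. A chain of domination is a simple directed path. Such terms therefore do not occur when $K\ge P$.

Suppose $K<P$. Call $j$ *deep* at an update if $\lambda_j\ge K$. There is then a chain $j_1,\dots,j_K=j$ in which each agent dominates the next. By Lemma A.1(c),
$$j\text{ deep}\quad\Longrightarrow\quad v_j\le\phi^{(K-1)}(\bar v). \tag{6}$$
Apply Lemma A.1(b) at the last update, up to $T$, at which $j$ is deep. The squared movement of $j$ over its deep updates is at most $8\Omega\phi^{(K)}(\bar v)$. Summing over $\mathcal N_i$ bounds the terms of the second kind by $8\Omega\Delta\phi^{(K)}(\bar v)$.

For the other bound in $\Lambda$, we claim that at least $K-1$ agents have scale below $\phi^{(K)}(\bar v)$ whenever they are deep, up to time $T$. This is clear if $K=1$, or if no deep agent ever has scale at least $\phi^{(K)}(\bar v)$.

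Otherwise let $t_0$ be the first update at which a deep agent $j$ has such a scale, and take its chain $j_1,\dots,j_K$. Then
$$\phi(v_{j_{K-1}})>v_j\ge\phi^{(K)}(\bar v).$$
So $j_1,\dots,j_{K-1}$ all have scale above $\phi^{(K-1)}(\bar v)$ at $t_0$. Scales do not decrease, so by (6) none of them is deep between $t_0$ and $T$. Before $t_0$, the claim holds by the choice of $t_0$.

By Lemma A.1(b), each of these $K-1$ agents has squared movement at most $8\Omega\phi^{(K+1)}(\bar v)$ over its deep updates. Each of the other $N-K+1$ agents contributes at most $8\Omega\phi^{(K)}(\bar v)$. The terms of the second kind thus sum to at most $8\Omega\Lambda$.

**Conclusion.** By (5), $E_{i,t}\le8\Omega L^2(\Delta v_{i,t+1}+\Lambda)$. Since $3\sqrt8<9$ and $s_{i,t+1}=9L\sqrt{\Delta v_{i,t+1}}$,
$$3\sqrt{\Omega E_{i,t}}\le\Omega s_{i,t+1}+9L\Omega\sqrt\Lambda.$$
Lemma A.1(a) now gives $\mathrm{Reg}_i(t)\le2\Omega s_\circ+9L\Omega\sqrt\Lambda$. $\square$

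### A.2 Proof of Theorem 4.3

For a real sequence $x$, write $|x|_t=(\sum_{\tau\le t}x_\tau^2)^{1/2}$. The first lemma is a converse to Lemma A.1(b): small regret forces logarithmic movement.

**Lemma A.2.** *Let $R>0$, $a_t,b_t\ge0$ and $a_tb_t\le R$. Suppose that $|a|_t\le R+\sum_{\tau\le t}a_\tau b_\tau$ for all $t\le T$. Then*
$$|a|_T\le4R\exp(18|b|_T^2).$$

*Proof.* Let $W_t=R+\sum_{\tau\le t}a_\tau b_\tau$, and choose $n\ge0$ with $2^nR\le W_T<2^{n+1}R$. For $1\le k\le n$, let $t_k$ be the first time at which $W_t\ge2^kR$. The increments of $W$ are at most $R$, so $W_{t_k}\le(2^k+1)R$.

For $1\le k<n$, Cauchy–Schwarz and $|a|_t\le W_t$ give
$$(2^k-1)R\le W_{t_{k+1}}-W_{t_k}\le(2^{k+1}+1)R\,\Big(\sum_{t_k<\tau\le t_{k+1}}b_\tau^2\Big)^{1/2}.$$
Each of these disjoint intervals thus contributes at least $1/25$ to $|b|_T^2$. Hence $n\le1+25|b|_T^2$. Finally, $|a|_T<2^{n+1}R$ and $25\ln2<18$. $\square$

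**Layers.** Arrange the $N=K+m$ agents in $K+1$ layers, and attach coordinates to them at each update.

- Layer $j$, for $1\le j<K$, has one agent, with coordinate $\xi_j\in[-1,1]$.
- Layer $K$ has $m$ agents, with coordinates $p_1,\dots,p_m\in[-1,1]$.
- Layer $K+1$ has one agent, with coordinates $q\in\mathbb R^m$.

Put $\xi_0=1$ and $\xi_K=\frac1m\sum_lp_l$. In the rest of the appendix, $b_{i,t}$ denotes $|\xi_j|$, $|p_l|$ or $\|q\|_2$ at update $t$, according to the position of agent $i$.

**Lemma A.3.** *Let $0<\kappa\le1$, $R\ge3$ and $0\le\delta\le\kappa/(2T)$. Suppose that at every update $\|q\|_2\le\delta$, and that numbers $a_{i,t}\ge0$ satisfy*
$$\begin{aligned}
|\xi_{j-1}|-|\xi_{j+1}|-\delta&\le a_{i,t}\le3&&\text{in layer }j<K,\\
|\xi_{K-1}|/m-2\delta&\le a_{i,t}\le3&&\text{in layer }K,\\
\|p\|_2-\delta&\le a_{i,t}&&\text{in layer }K+1.
\end{aligned}\tag{7}$$
*Suppose also that for all $i$ and all $t\le T$,*
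$$\kappa|a_i|_t\le R+\sum_{\tau\le t}a_{i,\tau}b_{i,\tau}. \tag{8}$$
*Then*
$$T\le\exp^{(K)}\Big(\frac{325R^2}{\kappa^4m}+3\ln m+8\Big).$$

*Proof.* The last agent has $|b|_T\le\kappa/2$. By (8) and Cauchy–Schwarz, it has $|a|_T\le2R/\kappa$. The last line of (7) gives
$$\Big(\sum_l|p_l|_T^2\Big)^{1/2}\le3R/\kappa.$$
Put $r_K=3R/(\kappa\sqrt m)$. Then $|\xi_K|_T\le r_K$ by Jensen's inequality, and $|p_l|_T\le r_K$ for some $l$.

Let $H(r)=\exp(18r^2/\kappa^2)$, so that $H(r)\ge\max\{1,r\}$. For every agent except the last, $a_{i,t}b_{i,t}\le3\le R$. Lemma A.2, applied with $R/\kappa$ and $b_i/\kappa$, yields
$$|a_i|_T\le\frac{4R}\kappa H(|b_i|_T). \tag{9}$$

Define $r_{j-1}=(8mR/\kappa)H(r_j)$ for $j=K,\dots,1$. We show by downward induction that $|\xi_j|_T\le r_j$. For the agent $l$ chosen above, (7) and (9) give
$$|\xi_{K-1}|_T\le m\Big(\frac{4R}\kappa H(r_K)+1\Big)\le r_{K-1}.$$
For $1\le j<K$, they give
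$$|\xi_{j-1}|_T\le\frac{4R}\kappa H(r_j)+r_{j+1}+1\le r_{j-1},$$
because $r_{j+1}\le r_j\le H(r_j)$. In particular, $\sqrt T=|\xi_0|_T\le r_0$.

It remains to unwind the recursion. Put $\gamma=1152m^2R^2/\kappa^4$ and $\zeta_j=36r_j^2/\kappa^2+\ln(4\gamma)$. Since $\ln(4\gamma)\le2\gamma$,
$$\zeta_{j-1}=2\gamma H(r_j)^2+\ln(4\gamma)\le4\gamma H(r_j)^2=e^{\zeta_j}.$$
So $T\le\zeta_0\le\exp^{(K)}(\zeta_K)$. With $\omega=R^2/(\kappa^4m)$ and $\ln\omega\le\omega-1$,
$$\zeta_K=324\omega+\ln(4608m^3\omega)\le325\omega+3\ln m+8.\qquad\square$$

**The games.** We work on unit balls and rescale at the end. At each update, each agent in layers $1,\dots,K$ receives a uniformly random unit vector. The last agent receives a uniformly random orthonormal $m$-tuple of vectors. We call these the agents' *frames*. They are independent across agents and updates. The coordinates $\xi_j$, $p_l$ and $q_l$ are the inner products of an agent's strategy with the vectors of its frame.

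Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3]$ and equals $1$ on $[4,\infty)$. Define
$$F_\epsilon(x,y)=xy\,\chi\big((x^2+y^2)/\epsilon^2\big)=\epsilon^2F_1(x/\epsilon,y/\epsilon).$$
The function $F_1(x,y)-xy$ is smooth and compactly supported. So there is a universal $C_0\ge2$ with
$$\|\nabla^2F_\epsilon\|\le C_0,\qquad\|\nabla F_\epsilon(x,y)-(y,x)\|_2\le C_0\epsilon.$$
Also, $F_\epsilon$ vanishes on a neighborhood of $[-\epsilon,\epsilon]^2$.

Set $\delta=1/(4T)$ and $\epsilon=\delta/(2C_0\sqrt m)$. The common payoff is
$$J=\xi_1+\sum_{j=2}^KF_\epsilon(\xi_{j-1},\xi_j)+\sum_{l=1}^mF_\epsilon(p_l,q_l). \tag{10}$$

Each agent's gradient lies in the span of its frame. In frame coordinates, it is within $\delta$ of
$$\xi_{j-1}+\xi_{j+1}\ \ (\text{layer }j<K),\qquad\frac{\xi_{K-1}}m+q_l\ \ (\text{layer }K),\qquad p\ \ (\text{layer }K+1). \tag{11}$$
Its norm is at most $3$ in the first $K$ layers and at most $3\sqrt m$ in the last.

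Each gradient is $2C_0$-Lipschitz in the profile. In the first $K$ layers it involves at most two derivatives of $F_\epsilon$, each evaluated at a 1-Lipschitz function of the profile. In the last layer, the $m$ components depend on the disjoint pairs $(p_l,q_l)$.

**Each level reveals at most one layer.** Let $J^{[k]}$ consist of the terms of (10) that involve only layers $1,\dots,k$. Call a profile *$k$-blind* if all its coordinates in layers $k,\dots,K+1$ have absolute value at most $\epsilon$. Near a $k$-blind profile, $J=J^{[k]}$.

Fix an update, and condition on the earlier games and on the method's random seed. Consider the auxiliary run in which the queries at level $k$ are answered from $J^{[k]}$. Regard the deployed profile as level $K+1$. In this run, the profiles at level $k$ depend only on the frames of layers below $k$.

A uniform unit vector $u\in\mathbb R^d$ and a fixed $x$ with $\|x\|_2\le1$ satisfy the spherical cap bound [26]
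$$\Pr\big(|\langle u,x\rangle|>\epsilon\big)\le2e^{-d\epsilon^2/2}. \tag{12}$$
There are at most $2N$ coordinates and $KM+1$ profiles. So, except with probability $4N(KM+1)e^{-d\epsilon^2/2}$, every level-$k$ profile of the auxiliary run is $k$-blind, for every $k$. In that case the auxiliary and true runs coincide, by induction on $k$. The deployed profile then has $\|q\|_2\le\epsilon\sqrt m\le\delta$.

**Different updates are nearly orthogonal.** We also require that any two frame vectors of one agent, taken from different updates, have inner product at most $1/(2mT)$ in absolute value. By (12), this fails with probability at most $2N^3T^2e^{-d/(8m^2T^2)}$.

If $d\ge CN^2T^2\ln(NMT)$ with $C$ large, both requirements hold at all $T$ updates with probability at least $0.9$. We work on this event.

**The regret.** Let $g_{i,t}$ be the gradient at the deployed profile, and let $a_{i,t}=\|g_{i,t}\|_2$. Then (11) gives (7). For $\tau\ne\tau'$ we have $|\langle g_{i,\tau},g_{i,\tau'}\rangle|\le a_{i,\tau}a_{i,\tau'}/(2T)$. Therefore
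$$\Big\|\sum_{\tau\le t}g_{i,\tau}\Big\|_2^2\ge|a_i|_t^2-\frac1{2T}\Big(\sum_{\tau\le t}a_{i,\tau}\Big)^2\ge\frac12|a_i|_t^2.$$
The gradient lies in the span of the frame, so $\langle g_{i,\tau},\theta_{i,\tau}\rangle\le a_{i,\tau}b_{i,\tau}$. On the unit ball,
$$\mathrm{Reg}_i(t)=\Big\|\sum_{\tau\le t}g_{i,\tau}\Big\|_2-\sum_{\tau\le t}\langle g_{i,\tau},\theta_{i,\tau}\rangle.$$
Hence (8) holds with $\kappa=1/2$ and $R=\max\{3,\mathcal R_T\}$. Lemma A.3 gives
$$\ln^{(K)}T\le5200R^2/m+3\ln m+8.$$
By hypothesis $\ln^{(K)}T\ge C\ln(2m)$. For $C$ large, this forces $R>3$ and
$$\mathcal R_T^2\ge\frac{m\ln^{(K)}T}{10400}.$$

Now replace $J(\theta)$ by $\frac{L\rho^2}{2C_0}J(\theta/\rho)$. The gradients become $L$-Lipschitz with norm at most $L\rho\sqrt m$, and the regret is multiplied by $L\rho^2/(2C_0)$. This proves the bound.

**Payoff regret.** The expressions in (11) do not depend on the agent's own strategy. Before rescaling, its gradient therefore varies by at most $2\delta$ over its unit ball. Payoff regret and first-order regret differ by at most $4\delta T=1$, which is absorbed by decreasing $c$.

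**Directed paths.** Take $m=1$. Give the agent in layer 1 the objective $\xi_1$. Give each later agent only the term of (10) that joins it to the preceding layer. The influence graph is a directed path. The terms $\xi_{j+1}$ and $q_l$ disappear from (11), so (7) still holds. Near a $k$-blind profile, the objectives of layers above $k$ vanish, and the others involve only layers $1,\dots,k$. The rest of the proof is unchanged. $\square$

### A.3 Proof of Theorem 4.4

For $x\ge1$ we have $1+\ln(3+x)\le3+\ln x$. By induction,
$$\phi^{(k)}(v)\le3+\ln^{(k)}v\qquad\text{for }k\le\ln^*v. \tag{13}$$
With the other parameters fixed, it follows that $\phi^{(K)}(\bar v)\le3\ln^{(K)}T$ for large $T$, and that $\phi^{(K+1)}(\bar v)=o(\ln^{(K)}T)$. Also $N-K+1\le2(N-K)$ when $K<N$. Theorem 4.2 with $\Omega=\rho^2/2$ now gives the upper bounds in (a) and (b).

If $K\ge\ln^*\bar v$, then (13) gives $\phi^{(K)}(\bar v)\le4$. So $\Lambda\le4\Delta$, which proves the upper bound in (c).

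Since $\mathcal R_T\ge0$, Theorem 4.3 bounds the expected regret from below for a random sequence of games. For each method, the same bound then holds for some fixed sequence. This proves (a).

If $K<P$, place the directed-path instance on $K+1$ vertices of a path in $\mathcal G$, and give all other agents zero objectives. This proves the lower bound in (b).

The same instance shows that $\mathcal R_T^*\le rL\rho^2$ implies either $T<\exp^{(K)}(C\ln2)$ or $0.9c\sqrt{\ln^{(K)}T}\le r$. In both cases $T\le\exp^{(K)}(C'(1+r^2))$ for a universal $C'$. Taking $\ln^*$ proves (c). $\square$

### A.4 Proof of Theorem 4.6

**Upper bound.** Take $h(x)=\ln A+\sum_ax_a\ln x_a$. It is 1-strongly convex for $\ell_1$ and has $\Omega=\ln A$. For $z=\Gamma(y)$, the loss in $\langle y,\cdot\rangle-h$ from replacing $z$ by $x$ is
$$\mathrm{KL}(x\|z)\ge-2\ln\langle\sqrt x,\sqrt z\rangle\ge\|\sqrt x-\sqrt z\|_2^2.$$
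So (2) holds with $D(x,z)=\sqrt2\,\|\sqrt x-\sqrt z\|_2$.

Let $\mu,\mu'$ be the product distributions of the other agents' actions under $\theta,\theta'$. Payoffs lie in $[0,1]$, so
$$\|g_i(\theta)-g_i(\theta')\|_\infty^2\le\tfrac14\|\mu-\mu'\|_1^2\le\|\sqrt\mu-\sqrt{\mu'}\|_2^2.$$
The right side equals
$$2\Big(1-\prod_{j\ne i}\big\langle\sqrt{\theta_j},\sqrt{\theta_j'}\big\rangle\Big)\le\sum_{j\ne i}\big\|\sqrt{\theta_j}-\sqrt{\theta_j'}\big\|_2^2.$$
Assumption 4.1 thus holds on the complete graph with $G=L=1$. Since $\bar v\le20T^2$, Theorem 4.2 gives the bound.

**Lower bound.** We use the first $K+1$ agents. The remaining agents do not affect the payoff. At each update we choose unit vectors $u_1,\dots,u_{K+1}\in\mathbb R^A$ and put
$$\xi_j=\langle u_j,\theta_j\rangle,\qquad\xi_0=1,\qquad\xi_{K+2}=0,\qquad J=\sum_{j=1}^{K+1}\xi_{j-1}\xi_j.$$
This is the mixed extension of a common-payoff game with pairwise interactions, and $|J|\le K+1$.

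Agent $j$'s payoff vector is $(\xi_{j-1}+\xi_{j+1})u_j$ plus a multiple of $\mathbf 1$. The multiple is determined by the numbers $\xi$ and does not affect regret. Let $y_j$ be the sum of the vectors $(\xi_{j-1}+\xi_{j+1})u_j$ over the profiles deployed so far.

Number the profiles of an update $1,\dots,K+1$, the last being the deployed one. Once the method names profile $k$, choose $u_k$ orthogonal to $\mathbf 1$, to $y_k$, and to agent $k$'s strategies in profiles $1,\dots,k$. There are at most $K+3<A$ constraints, so this is possible.

The later vectors obey the same rule. Hence profile $k$ has $\xi_j=0$ for all $j\ge k$, and its answer is determined by $u_1,\dots,u_k$. All answers are therefore consistent with the final game. The method is deterministic, so this procedure defines one fixed sequence of games.

Put $a_j=|\xi_{j-1}+\xi_{j+1}|$ at the deployed profile, where $\xi_{K+1}=0$. By orthogonality, $\|y_j\|_2=|a_j|_t$ after $t$ updates. The entries of $y_j$ sum to zero, so its largest entry is at least $\|y_j\|_1/(2A)\ge\|y_j\|_2/(2A)$.

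Thus (7) and (8) hold with
$$m=1,\quad p_1=\xi_K,\quad q_1=\xi_{K+1},\quad\delta=0,\quad\kappa=\frac1{2A},\quad R=\max\{3,\mathcal R_T\}.$$
Lemma A.3 gives $\ln^{(K)}T\le5200A^4R^2+8$. For large $T$ this forces $R=\mathcal R_T$. Replacing $J$ by $\frac12+\frac J{2(K+1)}$ puts the payoffs in $[0,1]$ and divides the regret by $2(K+1)$. $\square$

## B Details of the illustrative example

We prove Proposition 4.5. Put $\bar\eta=\min\{\eta,1\}$.

**Case $\eta\ge T^{-1/(K+1)}$.** At odd updates, use the relay. Starting from the origin, induction on $k$ gives $\theta_j^{(k)}=\bar\eta^{\,j}$ for $j\le k$ and $\theta_j^{(k)}=0$ for $j>k$. Agent $K+1$ therefore deploys $0$ and has gradient $\bar\eta^K$.

At even updates, give agent $j\le K$ the constant gradient $-\bar\eta^{\,j}/\eta$, and give agent $K+1$ the zero objective. This returns every agent to the origin. The regret of agent $K+1$ is at least
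$$\frac T2\,\bar\eta^K\ge\frac12T^{1/(K+1)}.$$

**Case $\eta<T^{-1/(K+1)}$.** Use $J_1=\theta_1$ at every update, with all other objectives zero. At update $t$, agent 1 deploys $\min\{t\eta,1\}$. This is at most $1/2$ during the first $\lfloor\frac12T^{1/(K+1)}\rfloor$ updates, and each of them adds at least $1/2$ to its regret. $\square$
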